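# A BI-LIPSCHITZ CHARACTERIZATION OF THE CURVES DEFINED BY LIPSCHITZIAN EQUATIONS OF MAXIMAL RANK

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Generalized Jacobians, constraint qualifications, implicit functions, quasicircles.

## 1. INTRODUCTION

WHEN $m$ smooth equations in $m+1$ unknowns have a Jacobian of rank $m$, their solutions form a smooth curve. For a mapping $F:R^n\to R^m$ that is only locally Lipschitzian, the accepted substitute for this hypothesis is Clarke's condition [3]:

$$\text{every matrix in }\partial F(x)\text{ has rank }m. \tag{1.1}$$

Equivalently, no multiplier $y\ne0$ satisfies $0\in y\partial F(x)$. This is the constraint qualification under which Rockafellar [11, remark 7.2] estimates the normal cone to the feasible set

$$E:=\{x\mid F(x)=0\}. \tag{1.2}$$

It also validates his multiplier rule [11, corollary 5.2.2] for locally Lipschitzian objectives. But what kind of set is $E$?

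If all the matrices in $\partial F(x)$ are invertible on one and the same $m$-dimensional subspace, then $E$ is locally a Lipschitzian graph [4, Section 7.1]. Condition (1.1) names no such subspace. Jongen, Rückmann and Shikhman [8] studied the relation between the two hypotheses for complementarity constraints. Under (1.1) alone, Pourciau [10] proved an interior mapping theorem, Arutyunov, Izmailov and Zhukovskiy [2] obtained continuous right inverses, and Kondo [9] obtained approximations by smooth fibrations. These results do not identify the sets (1.2). When $n=m+1$, they do not even say whether $E$ has locally finite length.

This paper determines the feasible sets with one degree of freedom, up to bi-Lipschitz equivalence and with $m$ allowed to vary. *A nonempty compact connected metric space is bi-Lipschitz equivalent to the feasible set of some system of $m$ locally Lipschitzian equations in $m+1$ unknowns, with (1.1) holding at every feasible point, if and only if it is a quasicircle* (theorem 5.2). Likewise the arcs in such feasible sets are, up to the same equivalence, exactly the quasi-arcs (theorem 5.1). If the curve has Assouad dimension less than $q/2$, where $q\geqq3$ is an integer, then $3q(q-1)/2$ unknowns suffice.

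Thus a bi-Lipschitz copy of the von Koch snowflake is defined by eight equations of maximal rank in nine unknowns. With more equations the Hausdorff dimension of a feasible curve can be arbitrarily large. A Jordan curve in the plane can be defined by such a system, with auxiliary variables that are Lipschitzian functions on the curve, precisely when it satisfies Ahlfors' three-point condition (theorem 6.1). We obtain no corresponding characterization for two or more degrees of freedom.

The main task is to realize a given curve. We use a convex cone of surjective matrices that is invariant under positive rescaling of the individual variables. This invariance permits arbitrarily violent oscillations in some variables while others keep the curve moving forward. The way we then match the construction to a prescribed metric is adapted from Rohde [12] and Herron and Meyer [7], who described quasicircles by a choice between straight and snowflake subdivisions. That every quasi-arc has a bi-Lipschitz embedding in some Euclidean space is already known (cf. [5]). What is proved here is that the image can be cut out by equations satisfying (1.1).

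We recall the notions involved. The generalized Jacobian $\partial F(x)$ is the convex hull of the limits of Jacobians $\nabla F(x^k)$ with $x^k\to x$. It is compact and depends upper semicontinuously on $x$ [4, Section 2.6]. Suppose that $\nabla F$ belongs almost everywhere on an open convex set to a compact convex set of matrices $\mathcal A$. Then on that open set

$$\partial F(z)\subset\mathcal A,\qquad F(z')-F(z)\in\mathcal A(z'-z). \tag{1.3}$$

This follows by mollification, which also shows that the property is preserved under uniform limits.

An *arc* is a metric space homeomorphic to $[0,1]$, and a *Jordan curve* is one homeomorphic to a circle. Either has *bounded turning* if there is a constant $b$ such that any two points $x,x'$ are joined in it by a subarc $J$ with

$$\operatorname{diam}J\leqq b\operatorname{dist}(x,x'). \tag{1.4}$$

The *Assouad dimension* $\dim_A$ of a metric space is the infimum of the exponents $s$ for which there is a constant $C$ with the following property: whenever $0<r\leqq R$, a subset of diameter at most $R$ whose points are at mutual distances at least $r$ has at most $C(R/r)^s$ elements. Subsets of $R^n$ have $\dim_A\leqq n$.

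A *quasi-arc* or *quasicircle* is an arc or Jordan curve with bounded turning and finite Assouad dimension. These are the quasisymmetric images of an interval or a circle [13]. For plane Jordan curves, (1.4) is the condition of Ahlfors [1].

## 2. TECHNICAL PRELIMINARIES

We first establish the properties that feasible curves must have. The following retraction is a version of the continuous selections in [2]. We include a short proof.

PROPOSITION 2.1. Let $B$ be either $R^n$ or an open ball centered at a point $\bar x\in E$. Suppose $\partial F(z)\subset\mathcal A$ for all $z\in B$, where $\mathcal A$ is a compact convex set of matrices of rank $m$. Then there are a constant $\kappa$, a neighborhood $B'$ of $\bar x$, and a continuous mapping $P:B'\to E\cap B$ such that

$$|P(z)-z|\leqq\kappa|F(z)|. \tag{2.1}$$

If $B=R^n$, one can take $B'=R^n$.

*Proof.* For each unit vector $y$, the compact convex set $y\mathcal A$ misses $0$. Hence there is a vector $v$ with $y\cdot Av>1$ for all $A\in\mathcal A$. A smooth partition of unity on the sphere, followed by positively homogeneous extension, gives a Lipschitzian mapping $v:R^m\to R^n$ with

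$$y\cdot Av(y)\geqq|y|^2\quad\text{for all }A\in\mathcal A,\qquad |v(y)|\leqq\kappa|y|.$$

Consider $\dot z=-v(F(z))$. While a trajectory stays in $B$, (1.3) gives $(d/dt)F(z)\in\mathcal A\dot z$ almost everywhere, so $|F(z(t))|\leqq e^{-t}|F(z(0))|$. The length of the trajectory is therefore at most $\kappa|F(z(0))|$. Trajectories starting near $\bar x$, or anywhere if $B=R^n$, remain in $B$ and converge there, locally uniformly in the initial point. Let $P(z(0))$ be the limit. ∎

PROPOSITION 2.2. Suppose $n=m+1$ and (1.1) holds at every point of $E$. Then $E$ is a one-dimensional topological manifold without boundary. Every arc in $E$ is a quasi-arc, and every Jordan curve in $E$ is a quasicircle.

*Proof.* Fix $\bar x\in E$. Upper semicontinuity provides a ball $B$ and a set $\mathcal A$ as in proposition 2.1. For $A\in\mathcal A$ let $k(A)$ be the vector of signed maximal minors, which spans $\ker A$, and put

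$$K:=\{\lambda k(A)\mid \lambda>0,\ A\in\mathcal A\}.$$

This cone is closed relative to $R^n\setminus\{0\}$. It is disjoint from $-K$: if two matrices in $\mathcal A$ have the same kernel, so do their convex combinations, and along these $k$ is continuous and never zero. By (1.3),

$$x'-x\in K\cup(-K)\quad\text{for distinct }x,x'\in E\cap B. \tag{2.2}$$

Let $S$ be a small sphere centered at $0$, and let $W$ be the open subset of $S$ consisting of the points nearer to $K$ than to $-K$. Fix $A_0\in\mathcal A$. By (1.3), the mappings

$$v\to(1-t)F(\bar x+v)+tA_0v,\qquad 0\leqq t\leqq1,$$

can vanish on $S$ only at points of $K\cup(-K)$, hence not on the boundary of $W$. For $t=1$ there is exactly one zero in $W$, and it is nondegenerate. Homotopy invariance of the degree yields $x^+\in E$ with $x^+-\bar x\in K\cap S$. Similarly there is $x^-\in E$ with $x^--\bar x\in(-K)\cap S$.

The paths $P([\bar x,x^\pm])$ contain arcs $\alpha^\pm$ from $\bar x$ to $x^\pm$. By (2.2) and connectedness, $\alpha^\pm\setminus\{\bar x\}\subset\bar x\pm K$. Thus $\alpha=\alpha^-\cup\alpha^+$ is an arc having $\bar x$ as an inner point.

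If $x\in E$ is close enough to $\bar x$, we still have $x^+-x\in K$ and $x^--x\in-K$. Were $x$ not on $\alpha$, (2.2) would disconnect $\alpha$. So $\alpha$ is a neighborhood of $\bar x$ in $E$, and $E$ is a manifold.

For $x,x'\in E$ close to $\bar x$, the connected set $P([x,x'])$ lies in $\alpha$ and so contains the subarc of $\alpha$ between $x$ and $x'$. By (2.1) its diameter is at most $(1+2\kappa\ell)|x-x'|$, where $\ell$ is a Lipschitz constant for $F$ on $B$. Therefore (1.4) holds locally. By compactness it holds, with some constant, on each arc or Jordan curve in $E$. ∎

COROLLARY 2.2.1. Suppose $n=m+1$ and the hypothesis of proposition 2.1 holds with $B=R^n$. If $F$ vanishes on a closed set homeomorphic to $R$, that set is all of $E$.

*Proof.* The set is both closed and open in the one-dimensional manifold $E$, and $E=P(R^n)$ is connected. ∎

We also need two facts about dividing arcs. Compare the divisions into pieces of equal diameter used in [7].

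PROPOSITION 2.3. Let $\Gamma$ be a quasi-arc and let $s>\dim_A\Gamma$.

(a) Given a subarc $J$ and positive numbers $\lambda_1,\dots,\lambda_k$, one can divide $J$ into consecutive subarcs $J_1,\dots,J_k$ whose diameters are proportional to $\lambda_1,\dots,\lambda_k$.

(b) There is a constant $M\geqq1$ such that every division of every subarc $J$ into consecutive subarcs satisfies

$$\sum_j(\operatorname{diam}J_j)^s\leqq M(\operatorname{diam}J)^s. \tag{2.3}$$

*Proof.* (a) Parametrize $J$ by $[0,1]$. Divisions into $k$ possibly degenerate pieces correspond, through the lengths of the parameter intervals, to the points of the standard simplex. Assign to each division its vector of diameters, normalized to have sum $1$. This is a continuous mapping of the simplex into itself that carries each face into itself. Such a mapping is surjective.

(b) Take $s_0$ with $\dim_A\Gamma<s_0<s$, and put $R=\operatorname{diam}J$. By (1.4), the initial points of the pieces of diameter at least $r$ are at mutual distances at least $r/b$. There are therefore at most $C(bR/r)^{s_0}$ such pieces. Grouping the pieces by diameter, we bound the sum in (2.3) by

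$$Cb^{s_0}R^s\sum_{i\geqq0}2^{(i+1)s_0-is},$$

and the series converges. ∎

## 3. A CONVEX CONE OF SURJECTIVE MATRICES

From now on $q\geqq3$ is an integer and $n=3q(q-1)/2$, except where we say otherwise. Allot three of the indices $1,\dots,n$ to each two-element subset of $\{1,\dots,q\}$. Let $S_a$ be the set of indices allotted to the pairs containing $a$. Every index lies in exactly two of the sets $S_a$, and any two of these sets share at least three indices.

Let $\mathcal I$ consist of the sets $S_a$ and the sets obtained from them by deleting one index. Then

$$I\cap I'\neq\varnothing\quad\text{for all }I,I'\in\mathcal I. \tag{3.1}$$

Write $\mathbf 1=(1,\dots,1)$ and $Q=[-1,1]^n$, and let $e_i$ be the coordinate vectors. Our mappings take values in $H=\{u\in R^n\mid \mathbf 1\cdot u=0\}$, which we identify with $R^{n-1}$. Define

$$Y_i:=\{y\in Q\mid y_i=1,\text{ and each }I\in\mathcal I\text{ contains some }j\text{ with }y_j\leqq0\},$$

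$$\mu_i(u):=\min_{y\in Y_i}y\cdot u.$$

The set $Y_i$ is compact and contains $2e_i-\mathbf 1$. The function $\mu_i$ is superadditive and positively homogeneous, with $\mu_i(u)\geqq-\sqrt n\,|u|$. Moreover

$$\mu_i(e_i-e_j)\geqq0,\qquad \mu_i\Big(\sum_{j\in I}(e_i-e_j)\Big)\geqq1\quad\text{if }I\text{ includes a member of }\mathcal I. \tag{3.2}$$

The basic object is the open convex cone

$$\mathcal C:=\{A:R^n\to H\text{ linear}\mid \mu_i(Ae_i)>0\text{ for }i=1,\dots,n\}. \tag{3.3}$$

Each column is restricted separately. Hence $AD\in\mathcal C$ whenever $A\in\mathcal C$ and $D$ is a positive diagonal matrix.

Let $\operatorname{sat}(t)=\max\{-1,\min\{1,t\}\}$. For an index set $I$ put

$$L_Iz:=\sum_{\{i,j\}\subset I}(z_i-z_j)(e_i-e_j),\qquad \Lambda_I(z):=\sum_{\{i,j\}\subset I}\operatorname{sat}(z_i-z_j)(e_i-e_j).$$

We omit the subscript when $I=\{1,\dots,n\}$. Then $L\in\mathcal C$ and $L\mathbf 1=0$. The mapping $\Lambda_I$ is bounded and Lipschitzian, and it agrees with $L_I$ wherever

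$$\operatorname{osc}_Iz:=\max_{i,j\in I}|z_i-z_j|\leqq1.$$

Writing $\partial_i$ for partial derivatives, we have almost everywhere, by (3.2),

$$\mu_i(\partial_i\Lambda_I)\geqq0,\qquad \mu_i(L_Ie_i-\partial_i\Lambda_I)\geqq0. \tag{3.4}$$

Call a vector *forward* if at most one of its coordinates is nonpositive.

PROPOSITION 3.1. Every $A\in\mathcal C$ maps onto $H$. Every forward vector lies in the kernel of some $A\in\mathcal C$.

*Proof.* The first assertion follows from a maximum principle of the kind familiar for scrambling stochastic matrices [6]. If $A$ is not onto $H$, some nonconstant vector $y$ satisfies $yA=0$. Adding a multiple of $\mathbf 1$ and rescaling, we can suppose $\max_jy_j=1$ and $\min_jy_j=-1$.

By (3.1), the sets $\{j\mid y_j>0\}$ and $\{j\mid y_j<0\}$ cannot both include a member of $\mathcal I$. Replacing $y$ by $-y$ if necessary, suppose the first does not. Choose $i$ with $y_i=1$. Then $y\in Y_i$, so $y\cdot Ae_i>0$, a contradiction.

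A forward vector $T$ is positive on some $I\in\mathcal I$. By diagonal scaling we may suppose $T_i=1$ for $i\in I$. Fix $i_0\in I$ and set

$$Az=Lz-z_{i_0}LT+NL_Iz.$$

Then $AT=0$, and (3.2) shows that $A\in\mathcal C$ for large $N$. ∎

A Lipschitzian mapping $G:R^n\to H$ will be called *admissible* if for some $\ell$ its Jacobian belongs almost everywhere to the compact convex set

$$\mathcal A_\ell:=\{A\mid |A|\leqq\ell,\ \mu_i(Ae_i)\geqq1/\ell\text{ for all }i\}\subset\mathcal C.$$

An admissible mapping satisfies (1.1) everywhere, and corollary 2.2.1 applies to it. To identify its zero set we need only exhibit a closed topological line on which it vanishes. We use this repeatedly below.

Given a segment $\sigma=[a,b]$ of length $|\sigma|$ and unit direction $T$, write $z=a+tT+z'$ with $z'\perp T$. Put $\rho(z)=|z'|$ and $\omega(z)=\min\{t,|\sigma|-t\}$. For $0<\delta\leqq1$ the *diamond*

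$$U_\delta(\sigma):=\{z\mid\rho(z)\leqq\delta\omega(z)\}$$

is a compact convex set of diameter $|\sigma|$.

PROPOSITION 3.2. For each $\ell$ there exists $\beta\in(0,1)$ with the following property. Let $G$ have Jacobians in $\mathcal A_\ell$ and vanish on $\sigma=[a,b]$. Let $A\in\mathcal A_\ell$ satisfy $A(b-a)=0$, and let $0<\delta\leqq1$. Then there is an admissible mapping equal to $G$ outside $U_\delta(\sigma)$ and to $A(z-a)$ on $U_{\beta\delta}(\sigma)$.

*Proof.* Let $\psi$ be $1$ on the smaller diamond, $0$ outside the larger one, and $\log(\delta\omega/\rho)/\log(1/\beta)$ in between. Then $\rho|\nabla\psi|\leqq2/\log(1/\beta)$ almost everywhere. Set

$$G'(z)=G(z)+\psi(z)[A(z-a)-G(z)].$$

The bracket vanishes on $\sigma$, so its norm is at most $2\ell\rho$ on $U_\delta(\sigma)$. Hence $G'$ is continuous, and it is locally Lipschitzian away from $a$ and $b$. Its Jacobian is almost everywhere within $4\ell/\log(1/\beta)$ of the matrix $(1-\psi)\nabla G+\psi A\in\mathcal A_\ell$. For small $\beta$, therefore, $G'$ is Lipschitzian with Jacobians in $\mathcal A_{2\ell}$. ∎

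A *forward polygonal line* is a simple polygonal line, made of finitely many segments and two rays, that can be oriented so that all its edges have forward directions. Suppose $A\in\mathcal C$ annihilates a forward vector. A *detour* of $A$ is an admissible mapping that agrees with $A$ outside a compact subset of $\operatorname{int}Q$ and whose zero set is a forward polygonal line.

COROLLARY 3.2.1. For each $\ell$ there exists $\gamma\in(0,1)$ such that, whenever $A,A'\in\mathcal A_\ell$ annihilate the same forward vector, some detour of $A$ has the same zero set as $A$ and equals $A'$ on $\gamma Q$.

*Proof.* Apply proposition 3.2 with $\delta=1$ to the unit segment centered at $0$ in the common kernel. The smaller diamond includes the ball of radius $\beta/4$ about $0$. ∎

Detours can be nested. Suppose an admissible mapping $G$ satisfies $G(x+Dw)=cAw$ for $w\in Q$, where $c>0$ and $D$ is positive diagonal. To *insert* a detour $G'$ of $A$ in the box $x+DQ$ is to redefine

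$$G(x+Dw):=cG'(w),\qquad w\in Q.$$

The result is admissible. If $G$ was a detour and the box lies in $\operatorname{int}Q$, the result is again a detour, because $D$ preserves forward vectors.

The next proposition produces detours in which the variables outside a set $I\in\mathcal I$ oscillate. It is essential that the permitted amplitude does not depend on the frequency $N$. Fix a Lipschitzian function $\chi:R^n\to[0,1]$ with compact support in $\operatorname{int}Q$ and equal to $1$ on $\frac12Q$. Put

$$\zeta_I(z)=\min\{1,\max\{0,2-2\operatorname{osc}_Iz\}\}.$$

PROPOSITION 3.3. Let $A\in\mathcal C$ and $i_0\in I\in\mathcal I$. Suppose $AT=0$ and $T_i=1$ for $i\in I$. There exist $\varepsilon>0$ and $\eta_0\in(0,\frac18]$ with the following property. Let $N\geqq1$ and $0<\eta\leqq\eta_0$. Let $g:R\to R^n$ be a Lipschitzian mapping with

$$g_i=0\text{ for }i\in I,\qquad |g_j|\leqq\eta\text{ and }|g_j'|\leqq\eta N\text{ for all }j,$$

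and suppose $g(t)=0$ unless $tT\in\frac14Q$. Then

$$G(z):=Az+\chi(z)\big[\varepsilon\Lambda_I(Nz)-\zeta_I(Nz)Ag(z_{i_0})\big] \tag{3.5}$$

is admissible, and its zero set is $\{tT+g(t)\mid t\in R\}$.

*Proof.* Denote the bracket by $V(z)$, and let $C$ stand for constants depending only on $A$, $\chi$ and $n$. We have $|V|\leqq C(\varepsilon+\eta)$. We claim that $\mu_i(\partial_iV)\geqq0$ almost everywhere if $\eta/\varepsilon$ is small enough.

For $i\notin I$ the derivative is zero, so let $i\in I$. Where $\operatorname{osc}_I(Nz)>1$, the second term of $V$ vanishes and the claim follows from (3.4). Where $\operatorname{osc}_I(Nz)<1$, the first term equals $\varepsilon NL_Iz$, while the derivative of the second has norm at most $C\eta N$. There (3.2) gives

$$\mu_i(\partial_iV)\geqq N(\varepsilon-C\eta)\geqq0.$$

The remaining points form a null set, and the claim is proved. It follows that

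$$\mu_i(\partial_iG)\geqq\mu_i(Ae_i)-C(\varepsilon+\eta).$$

Choosing first $\varepsilon$ and then $\eta_0$ small, we make $G$ admissible.

At $z=tT+g(t)$ we have $z_i=t$ for all $i\in I$. Hence $\Lambda_I(Nz)=0$, $\zeta_I(Nz)=1$ and $G(z)=(1-\chi(z))Ag(t)$. If $g(t)\ne0$, then $z\in\frac12Q$ and $\chi(z)=1$. Thus $G$ vanishes on the stated curve, and corollary 2.2.1 completes the proof. ∎

## 4. BASIC CONSTRUCTIONS

A *marked cube* of a detour is a cube $x+\lambda Q\subset\operatorname{int}Q$ on which the detour equals $L(z-x)$. Any detour of $L$ can be inserted there without change in the size of its Jacobians.

PROPOSITION 4.1. If $0<s<q/2$, there is a detour $G_*$ of $L$ with finitely many disjoint marked cubes $x_k+\lambda_kQ$ such that $\sum_k\lambda_k^s\geqq2$.

*Proof.* Let $N$ be a large integer. The constants $\varepsilon,\eta,p,\gamma,c,C$ below do not depend on $N$. We first subdivide the variables in one set $S_a$ by the factor $N$, losing only a constant factor in the other variables. We then do this for each $a$ in turn, and finally restore the size of the Jacobian.

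Fix $a$. Let $I=S_a$, choose $i_0\in I$, and put

$$\mathbf 1'=\sum_{j\notin I}e_j,\qquad p=\frac1{4(n-|I|+1)}\leqq\frac1{16}.$$

Define a continuous mapping $\varphi:R\to R^n$ of period $\frac14$ as follows. Starting from $\varphi(0)=0$, it moves with velocity $\mathbf 1'$ for time $p$. It then moves with each of the velocities $-e_j$, $j\notin I$, in succession, for time $p$ each.

Let $g(t)=\eta\varphi(Nt)$ on $[0,\frac14]$ and $g(t)=0$ elsewhere. Apply proposition 3.3 with $A=L$ and $T=\mathbf 1$. We take the same $\eta$ for all $a$, and so small that $\sqrt n\,\eta|L\mathbf 1'|\leqq\varepsilon/2$. The resulting mapping $G$ is a detour, since the edges of its zero set have the forward directions

$$\mathbf 1,\qquad \mathbf 1+\eta N\mathbf 1',\qquad \mathbf 1-\eta Ne_j\quad(j\notin I).$$

There are $N$ edges of direction $\mathbf 1+\eta N\mathbf 1'$. Let $x$ be the midpoint of one of them. Let $D_a$ be the diagonal matrix with entries $1/N$ on $I$ and $\eta+1/N$ off $I$. The box $x+\frac p2D_aQ$ has the same range of $z_{i_0}$ as the edge, so the $N$ boxes obtained in this way are disjoint. They lie in $\frac12Q$, and on them $\operatorname{osc}_I(Nz)\leqq p$. Formula (3.5) therefore gives

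$$G(x+D_aw)=B_Nw:=LD_aw+\varepsilon L_Iw-\eta w_{i_0}L\mathbf 1'\qquad\text{for }w\in\tfrac p2Q.$$

We have $B_N\mathbf 1=0$. By (3.2), $\mu_i(B_Ne_i)$ is at least $\varepsilon/2$ for $i\in I$ and at least $\eta$ for $i\notin I$. The matrices $B_N$ are bounded, so they all lie in one set $\mathcal A_\ell$, which we may take to contain $L$. Apply corollary 3.2.1 to $B_N$ and $L$, and insert the result in each box. We obtain a constant $\gamma>0$, which can be taken the same for all $a$, and a detour $G_a$ of $L$ with $N$ disjoint boxes in $\operatorname{int}Q$ on which

$$G_a(x+\gamma D_aw)=\gamma Lw,\qquad w\in Q. \tag{4.1}$$

Now insert $G_2$ in each box of $G_1$, then $G_3$ in each of the resulting boxes, and so on up to $G_q$. Since every index belongs to exactly two of the sets $S_a$,

$$D_1\cdots D_q=\theta\,\mathrm{Id},\qquad \theta:=N^{-2}(\eta+1/N)^{q-2}.$$

We arrive at a detour $G$ of $L$ with $N^q$ disjoint cubes on which

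$$G(x+\gamma^q\theta w)=\gamma^qLw,\qquad w\in Q. \tag{4.2}$$

The Jacobian on these cubes is $\theta^{-1}L$. To correct it, let $h=c/\log(1/\theta)$, with $N$ so large that $\theta<1$ and $h<1$, and define

$$G_0(z):=Lz-(1-\theta^{\chi(z)})\,h\Lambda(z/h).$$

Almost everywhere,

$$\partial_iG_0=\theta^\chi Le_i+(1-\theta^\chi)\big[Le_i-(\partial_i\Lambda)(z/h)\big]+\theta^\chi(\log\theta)(\partial_i\chi)\,h\Lambda(z/h).$$

By (3.2) and (3.4), if $c$ is small then

$$\mu_i(\partial_iG_0)\geqq\theta^\chi(1-Cc)\geqq\theta/2.$$

Thus $G_0$ is a detour of $L$ with zero set $R\mathbf 1$, and it equals $\theta L$ on $\frac h2Q$.

Insert $G_0$ in each of the cubes (4.2). The result has $N^q$ disjoint marked cubes, all of ratio

$$\lambda=\tfrac12\gamma^q\theta h\geqq(CN^2\log N)^{-1}.$$

Because $2s<q$, we have $N^q\lambda^s\geqq2$ for large $N$. ∎

The edges outside the marked cubes must be available for further subdivision too. To keep all the Jacobians in one compact set, we arrange for this to involve only finitely many directions. Positive multiples of a vector are regarded as having the same direction.

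PROPOSITION 4.2. Every finite set of forward directions is included in a finite set $\mathcal T$ of forward directions, containing that of $\mathbf 1$, with the following property. If $T\in\mathcal T$, $A\in\mathcal C$ and $AT=0$, then $A$ has a detour with a marked cube and with all edge directions in $\mathcal T$.

*Proof.* Say that a forward vector $T$ *splits* into forward vectors $T^1,\dots,T^k$ if

$$T=\sum_jp_jT^j,\qquad p_j>0,\qquad\sum_jp_j=1,$$

and all the $T^j$ agree with $T$ on some $I\in\mathcal I$ on which $T$ is positive.

Every splitting is realized by a detour of any $A\in\mathcal C$ that annihilates $T$. Indeed, after diagonal scaling we may suppose $T_i=1$ on $I$. Let $g$ have derivative $T^j-T$ on consecutive intervals of lengths $rp_j$ filling $[0,r]$, and let it vanish elsewhere. Proposition 3.3 applies if $r$ is small and $N$ is large. Undo the diagonal scaling and shrink the construction by a homothety so that it fits in $Q$. This gives a detour whose edge directions are $T,T^1,\dots,T^k$.

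Next we show that three rounds of splitting reduce any forward vector to members of

$$\Sigma:=\{\mathbf 1\}\cup\{\mathbf 1-5ne_j\mid j=1,\dots,n\},$$

with at least one branch ending at $\mathbf 1$. Normalize the initial vector to lie in $Q$, and put $M_a=(a+2)n$. At the start of round $a=1,2,3$, each current vector $T$ will be forward and satisfy

$$T_j\leqq1\text{ for all }j,\qquad \sum_j(1-T_j)<M_a. \tag{4.3}$$

This holds initially. Let $I\in\mathcal I$ be the set of indices in $S_a$ at which $T$ is positive. Let $T^0$ agree with $T$ on $I$ and with $\mathbf 1$ off $I$, and put $T^j=T^0-M_ae_j$ for $j\notin I$. Then $T$ splits into these vectors, with weights

$$p_j=(1-T_j)/M_a\quad(j\notin I),\qquad p_0=1-\sum_{j\notin I}p_j>0,$$

those of weight zero being omitted. The new vectors are forward and satisfy (4.3) with $M_a+n$ in place of $M_a$.

A coordinate that is positive and different from $1$ after round $a$ has its index in $S_a$, and it had the same value before that round. Since $S_1\cap S_2\cap S_3=\varnothing$, all positive coordinates equal $1$ after the third round. The final vectors therefore belong to $\Sigma$. The branch that always takes $T^0$ ends at $\mathbf 1$.

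Let $\mathcal T$ consist of all the directions that occur when this procedure is applied to the given directions and to the members of $\Sigma$. From each member of $\mathcal T$, a finite chain of splittings leads to the direction of $\mathbf 1$, and these splittings produce only directions in $\mathcal T$.

We finish by induction on the length of the chain. For length zero use corollary 3.2.1. Otherwise realize the first splitting by a detour, and choose an edge whose direction is the next one in the chain. By propositions 3.1 and 3.2, we can make the detour affine near an inner point of this edge in $\operatorname{int}Q$, without changing its zero set. Insert there a small copy of the detour supplied by the induction hypothesis. ∎

THEOREM 4.3. Let $0<s<q/2$ and $M\geqq1$. There exist $\delta\in(0,1)$, a finite set $\mathcal T$ of forward unit vectors containing $T_0=\mathbf 1/\sqrt n$, and matrices $A_T\in\mathcal C$ with $A_TT=0$ and $A_{T_0}=L$, for which the following is true.

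For each $T\in\mathcal T$ there are an admissible mapping $G_T$ and a polygonal arc from $0$ to $T$, whose consecutive edges $\sigma_j=[a_{j-1},a_j]$ have lengths $\lambda_j>0$ and directions $T^j\in\mathcal T$, such that:

(a) $G_T=A_T$ outside $U_\delta([0,T])$, and $G_T(z)=A_{T^j}(z-a_j)$ on $U_\delta(\sigma_j)$;

(b) the diamonds $U_\delta(\sigma_j)$ lie in $U_\delta([0,T])$, consecutive ones meet only in their common vertex, and nonconsecutive ones are disjoint;

(c) $\lambda_j\leqq\frac12$ for all $j$, and $\sum_j\lambda_j^s\geqq M$.

*Proof.* Take $G_*$ from proposition 4.1, and apply proposition 4.2 to its edge directions to get $\mathcal T$. Choose the matrices $A_T$ by proposition 3.1, with $A_{T_0}=L$. Let $H_T$ be the detour of $A_T$ given by proposition 4.2, with one marked cube singled out.

For each of the finitely many detours $G_*$ and $H_T$, define its *shell* to be $Q$ minus the interiors of its designated marked cubes. The zero set crosses the boundary of $Q$ at two points, along a line through $0$. It meets the boundary of a marked cube only at the two ends of the diagonal. Its part in the shell thus consists of finitely many segments with directions in $\mathcal T$, whose relative interiors lie in the interior of the shell.

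Sufficiently thin diamonds around these segments meet only at common endpoints and, apart from their endpoints, lie in the interior of the shell. Apply proposition 3.2 in each of them. We can then suppose that, for one number $\delta<n^{-1/2}$, the mapping is affine on the $\delta$-diamond of every such segment, with Jacobian $A_{T'}$ if the segment has direction $T'$. These changes affect neither the zero sets, nor the marked cubes, nor the values outside $\operatorname{int}Q$. Insertion is therefore possible as before.

Now start from $A_T$. Insert $H_T$ in a cube $Q'$ of diameter at most $\frac12$, centered at $T/2$ and lying in the interior of $U_\delta([0,T])$. Insert $G_*$ in the marked cube, then in each of the new marked cubes, and so on for $r$ generations. Call the result $G_T$. Its zero set between $0$ and $T$ is made up of three kinds of segments:

- the two segments outside $Q'$;
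- homothetic copies of the segments in the shells;
- the diagonals of the marked cubes of the last generation.

Since $\delta<n^{-1/2}$, the diamonds of the first kind meet $Q'$ only at an endpoint. For the same reason the diamonds of the third kind lie in the interiors of their cubes, except for their endpoints. Together with the preparation of the shells, this gives (a) and (b).

All the lengths are at most $\frac12$. By proposition 4.1, the segments of the third kind contribute at least $c2^r$ to $\sum_j\lambda_j^s$, where $c>0$ does not depend on $r$. For large $r$ we obtain (c). ∎

## 5. CHARACTERIZATION THEOREMS

Proposition 2.2 says that feasible arcs are quasi-arcs. We now prove the converse.

THEOREM 5.1. Let $\Gamma$ be a quasi-arc with $\dim_A\Gamma<q/2$, where $q\geqq3$ is an integer, and let $n=3q(q-1)/2$. There are a Lipschitzian mapping $F:R^n\to R^{n-1}$ and a bi-Lipschitz embedding $\Phi:\Gamma\to R^n$ such that:

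(a) all the sets $\partial F(z)$, $z\in R^n$, lie in one compact convex set of matrices of rank $n-1$;

(b) $F^{-1}(0)$ consists of $\Phi(\Gamma)$ and two rays issuing from its endpoints.

More precisely, given any segment $\sigma_0$ of the line $R\mathbf 1$, one can take $F$ admissible and equal to $L$ outside a diamond $U_\delta(\sigma_0)$. The arc $\Phi(\Gamma)$ then joins the endpoints of $\sigma_0$, in either prescribed order, within that diamond.

*Proof.* Multiplying the metric by a constant, we can suppose $\operatorname{diam}\Gamma=|\sigma_0|$. Choose $s$ with $\dim_A\Gamma<s<q/2$. Take $M$ from proposition 2.3(b), and apply theorem 4.3. Let $\bar\lambda\geqq1$ be the largest of the total lengths $\sum_j\lambda_j$ of the finitely many polygonal arcs it provides.

We define successive generations of *cells* $(\sigma,J)$, together with mappings $F^k$. In a cell, $J$ is an oriented subarc of $\Gamma$ and $\sigma=[a,a+|\sigma|T]$ is a segment with $T\in\mathcal T$. If the cell is of generation $k$, we shall have $F^k(z)=A_T(z-a)$ on $U_\delta(\sigma)$. We begin with the cell $(\sigma_0,\Gamma)$ and $F^0=L$. The way a cell is subdivided depends on its ratio

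$$\tau:=\operatorname{diam}J/|\sigma|.$$

If $\tau\leqq1$, bisect $\sigma$ and leave the mapping unchanged. If $\tau>1$, replace the mapping on $U_\delta(\sigma)$ by

$$|\sigma|\,G_T\big((z-a)/|\sigma|\big),$$

and replace $\sigma$ by the segments $a+|\sigma|\sigma_j$. In either case use proposition 2.3(a) to divide $J$ into consecutive subarcs with diameters proportional to the lengths of the new segments. Pair these subarcs with the segments in order. The resulting children all have the same ratio $\tau'$.

In the first case the two subarcs have equal diameters, which lie between $\frac12\operatorname{diam}J$ and $\operatorname{diam}J$. Hence $\tau\leqq\tau'\leqq2\tau$. In the second case the triangle inequality and (2.3) give

$$\tau\leqq\tau'\sum_j\lambda_j,\qquad (\tau')^s\sum_j\lambda_j^s\leqq M\tau^s.$$

Hence $\tau/\bar\lambda\leqq\tau'\leqq\tau$, by theorem 4.3(c). It follows by induction that

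$$\bar\lambda^{-1}|\sigma|\leqq\operatorname{diam}J\leqq2|\sigma|\quad\text{for every cell }(\sigma,J). \tag{5.1}$$

The Jacobians of the mappings $F^k$ all come from the finitely many mappings $G_T$, so they lie in one set $\mathcal A_\ell$. The difference $F^{k+1}-F^k$ is supported in diamonds of diameter at most $2^{-k}|\sigma_0|$, and it vanishes at their endpoints. Consequently

$$|F^{k+1}-F^k|\leqq2\ell\,2^{-k}|\sigma_0|.$$

The sequence converges uniformly to a mapping $F$ with Jacobians in $\mathcal A_\ell$. This proves (a). Moreover $F$ vanishes at the endpoints of all the segments $\sigma$.

By theorem 4.3(b) and induction, the diamonds of two distinct cells of the same generation meet only if the cells are adjacent, and then only in the common vertex. For $x\in\Gamma$ choose a nested sequence of cells $(\sigma_k,J_k)$ with $x\in J_k$, and let $\Phi(x)$ be the one point of $\bigcap_kU_\delta(\sigma_k)$. This is well defined and continuous, and it takes the endpoints of each $J$ to those of the corresponding $\sigma$.

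By (5.1), distinct points of $\Gamma$ eventually lie in distinct nonadjacent cells, so $\Phi$ is injective. Also by (5.1), the endpoints of the arcs $J$ are dense in $\Gamma$, so $F$ vanishes on $\Phi(\Gamma)$. Adjoin the two rays of $R\mathbf 1$ outside $\sigma_0$. Corollary 2.2.1 then gives (b).

It remains to show that $\Phi$ is bi-Lipschitz. For every cell we have $\operatorname{diam}\Phi(J)=|\sigma|$, which is comparable to $\operatorname{diam}J$ by (5.1). The ratio of the length of a child segment to that of its parent takes only finitely many values. Hence, with uniform constants,

$$\operatorname{diam}\Phi(J')\text{ is comparable to }\operatorname{diam}J' \tag{5.2}$$

for every arc $J'$ that lies in the arc of a cell and includes the arc of one of its children.

This covers every subarc $J'$ of the arc of a cell that shares an endpoint with it. To see this, pass to the last descendant whose arc still includes $J'$. An arbitrary subarc of $\Gamma$ is cut by a division point of the last cell whose arc includes it. Either it includes the arc of a child of that cell, or it is the union of two adjacent arcs of the kind just covered. Thus (5.2) holds for all subarcs, with the constants changed by at most a factor of $2$.

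The arc $\Gamma$ has bounded turning by hypothesis, and $\Phi(\Gamma)$ has bounded turning by proposition 2.2. On each of them, therefore, the distance between two points is comparable to the diameter of the subarc joining them. Together with (5.2), this shows that $\Phi$ is bi-Lipschitz. ∎

THEOREM 5.2. For a nonempty compact connected metric space $X$, the following are equivalent.

(a) $X$ is a quasicircle.

(b) For some $m\geqq1$, $X$ is bi-Lipschitz equivalent to $F^{-1}(0)$, where $F:R^{m+1}\to R^m$ is locally Lipschitzian and satisfies (1.1) at every point of $F^{-1}(0)$.

If these conditions hold and $\dim_AX<q/2$ for an integer $q\geqq3$, one can take $m+1=3q(q-1)/2$.

*Proof.* Assume (b). By proposition 2.2, $F^{-1}(0)$ is a compact connected one-dimensional manifold without boundary, hence a Jordan curve, and it is a quasicircle. This property is invariant under bi-Lipschitz mappings.

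Assume (a), and cut $X$ at two points into arcs $\Gamma_1$ and $\Gamma_2$. Both are quasi-arcs. Indeed, for nearby points of $\Gamma_1$ the arc in (1.4) cannot include $\Gamma_2$, while for distant points (1.4) is automatic with a larger constant. The same applies to $\Gamma_2$.

Use theorem 5.1 to realize these arcs, in their cyclic order, over the segments $[0,\frac12T_0]$ and $[\frac12T_0,T_0]$. Repeat the construction periodically along $RT_0$. Consecutive diamonds meet only at their endpoints, so we obtain an admissible mapping $G$ with

$$G(z+T_0)=G(z),\qquad G(z)=Lz\quad\text{when }\operatorname{dist}(z,RT_0)>\tfrac14.$$

By corollary 2.2.1, the zero set of $G$ is the periodic chain of arcs so constructed.

The correspondence between this chain and $X$ is locally bi-Lipschitz, including at the junctions. In fact, let $x$ and $x'$ be on opposite sides of a junction $v$ and close to it. Bounded turning makes $\operatorname{dist}(x,x')$ comparable to $\operatorname{dist}(x,v)+\operatorname{dist}(v,x')$. This is so in $X$ by hypothesis, and in $G^{-1}(0)$ by proposition 2.2.

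Finally we roll the periodic chain into a closed curve. Let $\iota:R^{n-1}\to H$ be a linear isometry. For $r\geqq0$, $t\in R$ and $x'\in R^{n-2}$ define

$$F(r\cos2\pi t,\ r\sin2\pi t,\ x'):=G\big(tT_0+\iota(r-2,x')\big).$$

For $r<1$ the right side equals $L\iota(r-2,x')$, which is independent of $t$ and nonzero. For $r>0$, the mapping $F$ is locally the composition of $G$ with a diffeomorphism. Thus $F$ is well defined and locally Lipschitzian, and it satisfies (1.1) at its zeros. We obtain a locally bi-Lipschitz bijection of $X$ onto $F^{-1}(0)$. By compactness it is bi-Lipschitz. ∎

COROLLARY 5.2.1. For every $\alpha\in(0,1)$ there is a system as in theorem 5.2(b) whose feasible set is bi-Lipschitz equivalent to the unit circle with the metric $|x-x'|^\alpha$. This feasible set has Hausdorff dimension $1/\alpha$, and every Lipschitzian path in it is constant. One can take $3q(q-1)/2$ unknowns for any integer $q>2/\alpha$.

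*Proof.* The circle with this metric has bounded turning. Its Assouad and Hausdorff dimensions both equal $1/\alpha$, and it contains no rectifiable arc. ∎

*Remark* 5.1. By the coarea formula, almost every level set of a locally Lipschitzian mapping from $R^{m+1}$ to $R^m$ has locally finite length. Fractal feasible curves thus occur only for exceptional right-hand sides. Theorem 5.2 shows that the constraint qualification does not exclude those right-hand sides.

*Remark* 5.2. Some growth in the number of unknowns is unavoidable, because subsets of $R^n$ have dimension at most $n$. We do not know whether the quadratic growth in theorem 5.2 is necessary.

## 6. CONSEQUENCES FOR CONSTRAINT SYSTEMS

In optimization a feasible set is usually given in particular coordinates, and one may introduce auxiliary variables in order to describe it. The characterization then takes the following form.

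THEOREM 6.1. For a Jordan curve $X\subset R^d$, the following are equivalent.

(a) $X$ has bounded turning.

(b) For some $n$ there is a locally Lipschitzian mapping $F:R^d\times R^n\to R^{d+n-1}$, satisfying (1.1) at all its zeros, such that the projection $(x,w)\to x$ is a bi-Lipschitz mapping of $F^{-1}(0)$ onto $X$.

When these conditions hold, one can take $n=3d(2d+1)$.

*Proof.* The implication from (b) to (a) follows from theorem 5.2. Conversely, (a) makes $X$ a quasicircle with $\dim_AX\leqq d$. Theorem 5.2, with $q=2d+1$, gives a mapping $G:R^n\to R^{n-1}$ that satisfies (1.1) at its zeros, and a bi-Lipschitz mapping $\Psi$ of $G^{-1}(0)$ onto $X$. Extend $\Psi$ to a Lipschitzian mapping on $R^n$, and put

$$F(x,w)=(x-\Psi(w),\ G(w)).$$

The projection of $F^{-1}(0)$ onto $X$ is bi-Lipschitz. Every matrix in $\partial F(x,w)$ has the form

$$\begin{pmatrix}\mathrm{Id}&*\\0&A\end{pmatrix},\qquad A\in\partial G(w),$$

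and is therefore surjective when $G(w)=0$. ∎

COROLLARY 6.1.1. A plane Jordan curve has a representation as in theorem 6.1(b) if and only if it is the image of a circle under a quasiconformal mapping of the plane. Thirty auxiliary variables then suffice.

*Proof.* Combine the theorem with Ahlfors' characterization [1] of such images by (1.4). ∎

These curves also mark a limit on what the multiplier rule in [11, corollary 5.2.2] can say.

PROPOSITION 6.2. Let $F$ be as in theorem 5.2(b), and suppose its feasible set $E$ contains no rectifiable arc, as in corollary 5.2.1. Then for every continuously differentiable function $f$ and every $x\in E$ there exists $y\in R^m$ with

$$0\in\nabla f(x)+y\partial F(x).$$

*Proof.* Suppose not. Adjoining the row $\nabla f(x)$ to any matrix in $\partial F(x)$ then gives a nonsingular matrix. By Clarke's inverse function theorem [3], the mapping $(F,f)$ has a Lipschitzian local inverse at $x$. Its restriction to the points $(0,t)$, with $t$ near $f(x)$, parametrizes a rectifiable arc in $E$. This is a contradiction. ∎

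*Remark* 6.1. Products of the systems in theorem 5.2 realize any product of $k$ quasicircles as a feasible set with $k$ degrees of freedom. We do not know how to characterize all feasible sets when $k\geqq2$.

*Remark* 6.2. For $F=(f_1,\dots,f_m)$ one sometimes imposes the stronger qualification that $0\notin y_1\partial f_1(x)+\dots+y_m\partial f_m(x)$ for all $y\neq0$. Proposition 2.2 still applies under this hypothesis. The cone (3.3), however, allows the columns of the Jacobian to vary independently, not the rows. Our construction therefore does not decide which quasicircles satisfy the stronger qualification.
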